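# A Short Additive Proof of the Impossibility of Collective Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained in several environments has several risks, and these need not share a scale. Muandet (2022) showed that, under natural axioms for this situation, a rational learning algorithm must obey a single environment. The usual proof converts risks into rankings and then proves Arrow's theorem by means of decisive sets or pivotal voters. We give a direct proof that uses none of these devices. One construction shows that the vectors of excess risk an algorithm tolerates are closed under addition. If no environment is always obeyed, then $n$ such vectors sum to zero, which Pareto optimality forbids. The proof is self-contained, allows ties in both risks and outputs, and covers every set of three or more hypotheses, finite or infinite.

## 1 Introduction

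Federated, multi-task and multi-modal learning all select a model from evidence gathered in heterogeneous environments. When the environments use different losses or differently calibrated instruments, a unit of risk in one may have no counterpart in another. Muandet (2022) formalized this difficulty with four axioms: Pareto Optimality (PO), Independence of Irrelevant Hypotheses (IIH), Invariance Restriction (IR), and Collective Intelligence (CI). The main theorem of that paper says that no rational algorithm satisfies all four. It is a choice-theoretic form of Sen's (1970, Theorem 8\*2) cardinal extension of Arrow's (1963) theorem.

Both Sen and Muandet first show that only the rankings induced by the numbers matter. All of Arrow's theorem then remains to be proved. This suggests a question: *does the proof become easier if we keep the numbers?* It does, because differences of risks can be added.

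### 1.1 Our Contributions

- We prove the impossibility theorem from one short lemma and the identity
$$(n-1,-1,\dots,-1)+(-1,n-1,\dots,-1)+\dots+(-1,\dots,-1,n-1)=\mathbf 0 .$$
The argument constructs one profile on three hypotheses and invokes transitivity once.
- We deduce the accompanying description of the algorithm as a single-environment risk minimizer, with a correction that is needed for ties.
- We show that the same lemma yields the classical weighted-sum rule when the environments share a unit of risk.

Section 2 recalls the model, and Section 3 states and proves the theorem. The whole proof consists of observation (1) and Section 3.3. Section 4 relaxes IR, Section 5 compares the proof with earlier ones and credits its ingredients, and Section 6 concludes.

## 2 Algorithmic Choice

### 2.1 Learning Structure

Fix a set $H$ of feasible hypotheses in a hypothesis space $\mathscr H$, and a collection $B$ of non-empty subsets of $H$. A *learning algorithm* $\mathbb A$ assigns to each $\mathcal F\in B$ a non-empty subset $\mathbb A(\mathcal F)\subseteq\mathcal F$. The triple $(H,B,\mathbb A)$ is a *learning structure*.

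The collection $B$ contains all pairs and triples from $H$. Muandet (2022) uses this convention implicitly, in the axioms and in the proof of Proposition 2 there.

### 2.2 Rational Algorithms

An algorithm is *rational*, or *internally consistent*, if whenever $\mathcal G\subseteq\mathcal F$ are in $B$ and $h\in\mathcal G\cap\mathbb A(\mathcal F)$,

$$(\alpha)\quad h\in\mathbb A(\mathcal G),\qquad\qquad(\beta)\quad \mathbb A(\mathcal G)\subseteq\mathbb A(\mathcal F).$$

Write $f\succeq g$ for $f\in\mathbb A(\{f,g\})$. We need one standard consequence of rationality: for distinct $f,g,h$,

$$f\succeq g\ \text{ and }\ g\succeq h\quad\Longrightarrow\quad f\succeq h. \tag{1}$$

Indeed, let $W=\mathbb A(\{f,g,h\})$. By $(\beta)$, $h\in W$ implies $g\in W$, and $g\in W$ implies $f\in W$. Since $W$ is non-empty, $f\in W$. Then $(\alpha)$ gives $f\succeq h$.

## 3 Collective Learning

A *risk profile* for $n$ environments is any map $\mathbf r=(r_1,\dots,r_n):\mathscr H\to\mathbb R^n$. An *aggregation function* assigns a learning structure $(H,B,\mathbb A_{\mathbf r})$ to every risk profile. We call it rational if every $\mathbb A_{\mathbf r}$ is rational, and we write $\succeq_{\mathbf r}$ for the relation defined by $\mathbb A_{\mathbf r}$.

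For $x,y\in\mathbb R^n$, the notation $x<y$ means that $x_i<y_i$ for every $i$. The standard basis vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum.

### 3.1 The Axioms

The following conditions range over all risk profiles and all $f,g\in H$.

- **(PO)** If $\mathbf r(f)<\mathbf r(g)$, then $\mathbb A_{\mathbf r}(\{f,g\})=\{f\}$.
- **(IIH)** If $\mathbf r$ and $\mathbf r'$ agree at $f$ and at $g$, then $f\succeq_{\mathbf r}g$ if and only if $f\succeq_{\mathbf r'}g$.
- **(IR)** If $r_i'=a_i+b_ir_i$ for each $i$, with $a_i\in\mathbb R$ and $b_i>0$, then $\mathbb A_{\mathbf r'}=\mathbb A_{\mathbf r}$.
- **(CI)** There is no environment $i$ for which $r_i(f)<r_i(g)$ always implies $\mathbb A_{\mathbf r}(\{f,g\})=\{f\}$.

We use *shift invariance* for the special case of IR in which every $b_i=1$. Muandet also mentions invariance under permutations of the environments, which we do not need.

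### 3.2 Impossibility of Collective Intelligence

From now on, $n\ge2$ is finite and $H$ has at least three elements.

**Theorem 1** (Muandet, 2022, Theorem 1). *No rational aggregation function satisfies PO, IIH, IR and CI.*

**Corollary 1.** *If a rational aggregation function satisfies PO, IIH and IR, then there is an environment $i$ such that*
$$\mathbb A_{\mathbf r}(\mathcal F)\subseteq\operatorname*{arg\,min}_{h\in\mathcal F}r_i(h)\qquad\text{for all }\mathbf r\text{ and all }\mathcal F\in B .$$
*Equality holds whenever the minimizer is unique.*

**Remark 1.** Lemma 1 of Muandet (2022) states equality without qualification, but rationality, PO, IIH and IR give only the inclusion. Let $H=\{f,g,h\}$, and minimize $r_1$, breaking ties by $r_2$. This rule has all four properties. Suppose that the risks of $(f,g,h)$ are $(0,0,1)$ in environment 1 and $(1,2,0)$ in every other environment. The rule chooses $\{f\}$ from $H$, whereas the sets of minimizers are $\{f,g\}$ and $\{h\}$. Theorem 1 is unaffected.

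### 3.3 Proofs

We record how much worse a hypothesis can be than its rival and still be chosen.

**Definition 1** (Tolerated vectors). For distinct $f,g\in H$, let
$$C(f,g)=\{x\in\mathbb R^n:\ x<\mathbf r(f)-\mathbf r(g)\ \text{ for some }\mathbf r\text{ with }f\succeq_{\mathbf r}g\}.$$

This set is open, because the inequality is strict. Under PO it does not contain $\mathbf 0$. Under PO it does contain every $x<\mathbf 0$: take $\mathbf r(f)=x/2$ and $\mathbf r(g)=\mathbf 0$.

**Lemma 1.** *For a rational aggregation function satisfying PO, IIH and shift invariance, all the sets $C(f,g)$ are equal to one set $C$, and $C+C\subseteq C$.*

*Proof.* Let $f,g,h$ be distinct. Let $\mathbf r$ witness $x\in C(f,g)$, and let $\mathbf s$ witness $y\in C(g,h)$. After shifting $\mathbf s$, we may assume that $\mathbf s(g)=\mathbf r(g)$. Let $\mathbf t$ be $\mathbf r$ with its value at $h$ replaced by $\mathbf s(h)$. By IIH, $f\succeq_{\mathbf t}g\succeq_{\mathbf t}h$, so $f\succeq_{\mathbf t}h$ by (1). Moreover,
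$$x+y<\mathbf r(f)-\mathbf r(g)+\mathbf s(g)-\mathbf s(h)=\mathbf t(f)-\mathbf t(h).$$
Hence
$$C(f,g)+C(g,h)\subseteq C(f,h). \tag{2}$$

Both sets on the left are open and contain $-\varepsilon\mathbf 1$ for every $\varepsilon>0$. Writing $z=(z+\varepsilon\mathbf 1)+(-\varepsilon\mathbf 1)$ with $\varepsilon$ small, we see that each of them is itself contained in $C(f,h)$. Thus replacing either member of a pair by a third hypothesis preserves every tolerated vector.

Given any $f\ne g$ and $p\ne q$, choose $h\notin\{f,p\}$. Then
$$C(f,g)\subseteq C(f,h)\subseteq C(p,h)\subseteq C(p,q),$$
since each step either is such a replacement or changes nothing. All the sets therefore coincide, and (2) becomes $C+C\subseteq C$. ∎

*Proof of Theorem 1.* Suppose that all four axioms hold, and fix $i$. By CI, there are $\mathbf r,f,g$ with $r_i(g)<r_i(f)$ and $\mathbb A_{\mathbf r}(\{f,g\})\ne\{g\}$, that is, $f\succeq_{\mathbf r}g$. By IR, we may multiply $r_i$ by a large positive number, and the other risks by small positive numbers, so that
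$$r_i(f)-r_i(g)>n-1\qquad\text{and}\qquad r_j(f)-r_j(g)>-1\quad(j\ne i).$$
Thus $ne_i-\mathbf 1\in C$ for every $i$. Lemma 1 now gives
$$\mathbf 0=\sum_{i=1}^n(ne_i-\mathbf 1)\in C,$$
contradicting PO. ∎

*Proof of Corollary 1.* By Theorem 1, some environment $i$ witnesses the failure of CI. If $h\in\mathbb A_{\mathbf r}(\mathcal F)$ and $g\in\mathcal F\setminus\{h\}$, then $h\succeq_{\mathbf r}g$ by $(\alpha)$, so $r_i(h)\le r_i(g)$. The last assertion holds because $\mathbb A_{\mathbf r}(\mathcal F)$ is non-empty. ∎

### 3.4 Summary

CI says that each environment is sometimes made to accept a loss. Rescaling makes that loss larger than $n-1$, while every other environment gains less than $1$. Adding these $n$ concessions gives one in which every environment loses.

## 4 Possibility of Collective Intelligence

Rescaling was used only in the final step. Lemma 1 therefore still applies when the environments share a unit of risk but not an origin. In that case it recovers the weighted-sum criterion of Blackwell and Girshick (1954) and Roberts (1980), which is also the usual objective of federated learning.

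**Proposition 1.** *If a rational aggregation function satisfies PO, IIH and shift invariance, then there are weights $w_i\ge0$ with sum $1$ such that*
$$\mathbb A_{\mathbf r}(\mathcal F)\subseteq\operatorname*{arg\,min}_{h\in\mathcal F}\sum_{i=1}^n w_ir_i(h)\qquad\text{for all }\mathbf r\text{ and all }\mathcal F\in B .$$

*Proof.* Suppose that $\mathbf 0$ is a convex combination of $x^1,\dots,x^m\in C$. Approximate its coefficients by positive rationals $\lambda_k$ with sum $1$, and put $\delta=\sum_k\lambda_kx^k$. Since $C$ is open, a close enough approximation gives $x^k-\delta\in C$ for every $k$. Clearing denominators in $\sum_k\lambda_k(x^k-\delta)=\mathbf 0$ expresses $\mathbf 0$ as a sum of elements of $C$, contrary to Lemma 1 and PO.

The convex hull of $C$ thus misses $\mathbf 0$. By the separating hyperplane theorem, a convex subset of $\mathbb R^n$ that misses $\mathbf 0$ lies in a half-space $\{x:w\cdot x\le0\}$ with $w\ne\mathbf 0$. Since $C$ contains every negative vector, all $w_i\ge0$, and we normalize their sum to $1$.

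Let $h\in\mathbb A_{\mathbf r}(\mathcal F)$ and $g\in\mathcal F\setminus\{h\}$. By $(\alpha)$, we have $\mathbf r(h)-\mathbf r(g)-\varepsilon\mathbf 1\in C$ for every $\varepsilon>0$. Hence $w\cdot\mathbf r(h)\le w\cdot\mathbf r(g)$. ∎

CI is attainable in this setting. When the members of $B$ are finite, minimizing $\sum_ir_i$ is rational and satisfies PO, IIH, shift invariance and CI.

## 5 Connections to Social Choice Theory

### 5.1 Arrow's Theorem

Arrow's theorem is a consequence of the proof above. Take a social welfare function, defined on all profiles of weak orders, that satisfies weak Pareto and independence of irrelevant alternatives. A risk profile induces a profile of weak orders. Let $\mathbb A_{\mathbf r}$ choose the socially best elements of each finite set under that profile. This aggregation function is rational and satisfies PO, IIH and IR, so some voter dictates on all induced profiles. Every profile agrees on any given pair with an induced one. By independence, the same voter dictates everywhere.

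### 5.2 Earlier Proofs

Muandet (2022) follows the decisive-set proof of Sen (2017). The shortest alternative we know at the same generality combines Sen's reduction to rankings with the pivotal-voter proof of Yu (2012), which refines Barberà (1980) and Geanakoplos (2005); see also Fey (2014). All three routes in the table begin with (1). Their remaining steps are as follows.

| | Decisive sets | Pivotal voter (Yu) | This paper |
|---|---|---|---|
| Reduction to rankings | Needed | Needed | None |
| Constructions on three or more hypotheses | One for field expansion, with variants for overlapping pairs, and one for group contraction | Two, arranged around the pivot | One, the profile $\mathbf t$ |
| What they specify | Rankings for each group of voters | Rankings before, at and after the pivot | One changed value |
| Final argument | Case distinction and descent through decisive sets | Locating a pivot for each pair and proving that all pivots coincide | A sum of $n$ explicit vectors |

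The saving comes from (2). This one inclusion transfers information between pairs, which is the task of field expansion. It also combines information about different environments, which is the task of group contraction. Ties need no separate treatment, since a tie is just a zero coordinate.

The proofs of Mossel (2009), D'Antoni (2025) and Bonifacio (2026) work with strict preferences, so further argument is needed to obtain Theorem 1 from them. Livson and Prokopenko (2025) extend D'Antoni's construction of a cycle to weak orders, using several intermediate lemmas.

The closest work in spirit is the geometric treatment of social welfare functionals by d'Aspremont and Gevers (1977), Roberts (1980), and Blackorby, Donaldson and Weymark (1984). That approach first obtains a single ordering or welfare function on $\mathbb R^n$ and then studies its shape. The representation step typically uses Pareto indifference or a continuity condition; see Hammond (2023). Our proof needs neither assumption and constructs no such representation.

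Several of our ingredients come from this literature:

- The additive structure of a translation-invariant ordering is classical (Blackwell and Girshick, 1954).
- Changing a pair one member at a time with the help of Pareto is Arrow's field-expansion idea.
- Leaving strict slack, so that weak Pareto suffices, is the idea behind Roberts's weak neutrality.
- Joining witnesses for two adjacent pairs into one profile appears in Barberà (1980) and Mossel (2009, Theorem 2.4).

What we have not seen elsewhere is the derivation of both pair-independence and additivity from the single inclusion (2), followed by the summation of the $n$ witnesses of non-dictatorship.

## 6 Discussion and Conclusion

The impossibility of collective intelligence reduces to the fact that a set closed under addition cannot contain every $ne_i-\mathbf 1$ and omit $\mathbf 0$. Rationality, IIH and shift invariance give (2). PO and the existence of a third hypothesis remove the dependence on the pair. CI and rescaling supply the $n$ summands, and PO excludes their sum.

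Like the original argument, ours relies on an unrestricted domain of risk profiles, most visibly in forming $\mathbf t$. If the risks must be convex, or must be related across environments, that profile may be inadmissible, and such settings require a separate analysis.
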